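# CHERNOFF-TYPE BOUND FOR FINITE REVERSIBLE MARKOV CHAINS WITH OPTIMAL DEPENDENCE ON THE INITIAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

> For an irreducible reversible Markov chain on a finite set, Lezaud's inequality bounds the tail of an empirical mean in terms of the spectral gap, the variance and the $l^2(\pi)$-norm $N_q$ of the initial density. We consider chains with second eigenvalue at most $\lambda\in(0,1)$, and centered functions bounded above by 1 with variance at most $b^2$. We show that, at the cost of an explicit constant, $N_q$ can be replaced by a power $N_q^\theta$, $\theta<1$, with the best possible exponent and the best possible power. In a simplified form of the bound, $\theta\le\gamma/(4b^2)$ for a deviation of size $\gamma$. For every $p>1$, we determine the exact worst-case exponential rate in this class when the initial density is constrained in $l^p(\pi)$. The extremal example is a two-state chain attached to a biased random walk.

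*AMS subject classifications.* 60F10, 60J10.
*Key words and phrases.* Markov chain, Chernoff bound, spectral gap, initial distribution, reverse Hölder inequality.

## 1. Introduction.

Let $(X_n)_{n\ge0}$ be an irreducible Markov chain on a finite set $G$, whose transition matrix $P$ is reversible with respect to $\pi$ and has second largest eigenvalue $\beta_1(P)$. For a function $f$ with $\pi f=0$, write $S_n=\sum_{i=1}^nf(X_i)$. The accuracy of a simulation of length $n$ is measured by
$$P_q[S_n\ge n\gamma],$$
where $q$ is the law of $X_0$. In practice $q$ is far from $\pi$, and this paper determines how much that can cost.

After the work of Gillman (1998) and Dinwoodie (1995), Lezaud (1998, Theorem 1.1) obtained a bound involving the variance. For $\|f\|_\infty\le1$ and $\pi f^2\le b^2$, it can be written
$$P_q[S_n\ge n\gamma]\le e^{\varepsilon(P)/5}N_q\exp\Big[-\frac{n\,\varepsilon(P)\gamma^2}{(b+\sqrt{b^2+5\gamma})^2}\Big],\tag{1}$$
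where $\varepsilon(P)=1-\beta_1(P)$, $N_q=\|q/\pi\|_2$, and $\|\cdot\|_p$ is the norm of $l^p(\pi)$.

Later work concentrated on the exponent. León and Perron (2004) showed that a two-state chain is extremal when only the mean and the range of $f$ are given. Paulin (2015) brought in the asymptotic variance, and Jiang, Sun and Fan (2018) obtained the sharp Gaussian constant. For a nonstationary start, Fan, Jiang and Sun (2021), Huang and Li (2024) and Zhu (2026) use Hölder's inequality. This multiplies the bound by $\|q/\pi\|_p$ and the exponent by $1-1/p$. For a point mass, these norms are often exponentially large in the size of the problem.

Our aim is a bound in which both the exponent and the dependence on $q$ are optimal. Fix $\lambda\in(0,1)$, $b>0$ and $\gamma\in(0,1)$, and put
$$\varepsilon=1-\lambda,\qquad a=\operatorname{arccosh}(1/\lambda),\qquad\mu=\frac{b^2}{1+b^2},\qquad\xi=\frac{b^2+\gamma}{1+b^2}.$$
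For $0<\omega<1$, define $\theta(\omega)\in(0,1)$ by
$$\cosh\big((1-\theta(\omega))a\big)=(1-\varepsilon\omega)\cosh a.\tag{2}$$
We will see that $\theta(\omega)\le1-\sqrt{1-\omega}$. For $0<\omega<1-\mu$, let
$$I(\omega)=-\xi\log(1-\varepsilon\omega)-(1-\xi)\log\Big(1+\frac{\varepsilon\mu\omega}{1-\mu-\omega}\Big).$$

**THEOREM 1.1.** *Let $(P,\pi)$ be an irreducible and reversible Markov chain on a finite set, with $\beta_1(P)\le\lambda$. Let $f$ satisfy $\pi f=0$, $f\le1$ and $\pi f^2\le b^2$. Then, for every initial distribution $q$, every $n\ge1$ and every $0<\omega<1-\mu$,*
$$P_q[S_n\ge n\gamma]\le\frac{11}{\lambda^2\sqrt{1-\omega}}\,N_q^{\theta(\omega)}e^{-nI(\omega)}.\tag{3}$$
*In particular, with $\theta_0=1-(1+\gamma/b^2)^{-1/4}\le\gamma/(4b^2)$,*
$$P_q[S_n\ge n\gamma]\le\frac{11}{\lambda^2}\Big(1+\frac\gamma{b^2}\Big)^{1/4}N_q^{\theta_0}\exp\Big[-\frac{n\,\varepsilon\gamma^2}{(b+\sqrt{b^2+\gamma})^2}\Big].\tag{4}$$

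The next theorem shows that (3) is exact on the exponential scale, and gives the answer for the other norms as well. For $1<p\le\infty$, let $p'$ be the conjugate exponent and let $D_p(q)=p'\log\|q/\pi\|_p$ be the Rényi divergence. Thus $D_2(q)=2\log N_q$.

**THEOREM 1.2.** *Fix $\lambda,\gamma\in(0,1)$, $b>0$, $1<p\le\infty$ and $\kappa\ge0$. Let $\Delta_n$ be the supremum of $P_q[S_n\ge n\gamma]$ over all chains and functions satisfying the assumptions of Theorem 1.1, and all $q$ with $D_p(q)\le2\kappa n+1$. Then*
$$\lim_{n\to\infty}-\frac1n\log\Delta_n=J_p(\kappa):=\sup\big\{I(\omega)-\kappa\theta(\omega):\ 0<\omega<1-\mu,\ \theta(\omega)<2/p'\big\}.$$
*If $b\le1$, the limit is unchanged when we require $\|f\|_\infty\le1$.*

**REMARK 1.** The function $I$ has a unique maximizer $\omega_*$. Suppose that a bound $CN_q^{\theta'}e^{-nI'}$, with $C$, $I'$ and $\theta'\ge0$ depending only on $(\lambda,b,\gamma)$, holds under the assumptions of Theorem 1.1. Then $I'\le I(\omega_*)$, and equality forces $\theta'\ge\theta(\omega_*)$. Also, $J_p(0)=I(\omega_*)$ exactly when $p\ge2/(2-\theta(\omega_*))$. For these $p$, the factor $1-1/p$ in the exponent can be removed entirely. These claims are proved at the end of Section 4.

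**REMARK 2.** If every eigenvalue other than 1 has *modulus* at most $\lambda$, the usual burn-in argument already gives some fractional power. One bounds the first $\log N_q/\log(1/\lambda)$ terms of $S_n$ by 1 and applies an $l^2$ estimate to the others. For small $\varepsilon$ and $\gamma/b^2$, the resulting power is about $\gamma/(2b^2)$, so the factor depending on $q$ is about the square of that in (4). Theorem 1.1 needs no assumption on negative eigenvalues.

**REMARK 3.** The constant 11 has not been optimized. When $N_q$ is of order one, or $\lambda$ is small, the factor in front of the exponential can be larger than in (1). The stationary exponent $I(\omega_*)$ comes from combining the method of León and Perron with Bennett's lemma. The contribution of this paper is the dependence on $q$.

The paper is organized as follows. Section 2 proves a reverse Hölder inequality for positive functions satisfying $h\le zPh$. Section 3 deduces Theorem 1.1 and extends it to other norms, to the maximum of the partial sums and to continuous time. Section 4 constructs the extremal chains and proves Theorem 1.2. Section 5 discusses simulation.

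## 2. A reverse Hölder inequality.

In Sections 2, 3 and 5, $(P,\pi)$ is as in Theorem 1.1, and $\langle\cdot,\cdot\rangle$ is the inner product of $l^2(\pi)$. The assumption $\beta_1(P)\le\lambda$ means that
$$\langle u,Pu\rangle\le\lambda\,\pi(u^2)+\varepsilon(\pi u)^2\qquad\text{for all }u.\tag{5}$$
Fix $0<\omega<1$ and write
$$\theta=\theta(\omega),\qquad\alpha=1-\theta,\qquad\eta=\frac\alpha\theta,\qquad z=\frac1{1-\varepsilon\omega}=\frac{\cosh a}{\cosh\alpha a}\in(1,1/\lambda).$$
A *subsolution* is a function $h>0$ on $G$ such that $h\le zPh$.

We will use three elementary inequalities:
$$\tanh\alpha\tau\ge\alpha\tanh\tau\quad(\tau\ge0),\qquad z\le\lambda^{-(1-\alpha^2)},\qquad1-\omega\le\alpha^2.\tag{6}$$
The first follows from concavity. Integrating it gives $\log\cosh\alpha a\ge\alpha^2\log\cosh a$, which is the second. For the third, (2) gives $\cosh\alpha a-1=(1-\omega)(\cosh a-1)$, and the power series gives $\cosh\alpha a-1\le\alpha^2(\cosh a-1)$. In particular, $\theta\le1-\sqrt{1-\omega}$.

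The first lemma controls a subsolution in weak $l^{2/\theta}$, which is the critical space. Its two-point inequality refines that of Stroock (1984) and Varopoulos (1985). Symmetrization and convexity are used in a related way by Gouëzel, Mathéus and Maucourant (2015) to compare the entropy and spectral radius of a random walk on a group.

**LEMMA 2.1.** *For every subsolution $h$ and every $t>0$,*
$$t^{2\eta}\,\pi\big(h(h-t)_+\big)\le\frac{\big(\pi(h^{1/\theta})\big)^2}{\lambda\alpha^2}.$$

PROOF. The function $y\mapsto\cosh(\alpha\operatorname{arccosh}y)$ is concave on $[1,\infty)$. Indeed, its derivative at $y=\cosh\tau$ is $\alpha\sinh\alpha\tau/\sinh\tau$, whose logarithmic derivative $\alpha\coth\alpha\tau-\coth\tau$ is nonpositive by (6). The tangent at $y=\cosh a$ therefore gives, for all real $\tau$,
$$\cosh\alpha\tau\le A+B\cosh\tau,\qquad B=\frac{\alpha\sinh\alpha a}{\sinh a},\quad A=\cosh\alpha a-B\cosh a.$$
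Here $0<B<1$ and $\lambda A+B=1/z$. Taking $\tau=0$ shows that $A>0$.

For $u,v>0$, take $\tau=(1+\eta)\log(u/v)$ and multiply by $2(uv)^\eta$. Since $\alpha(1+\eta)=\eta$, rearranging gives
$$(1-B)(u^{2\eta}+v^{2\eta})\le2Au^\eta v^\eta+B(u^{1+2\eta}-v^{1+2\eta})(v^{-1}-u^{-1}).\tag{7}$$

Put $k=\min(h,t)$ and $F=hk^\eta$, and apply (7) with $u=k(x)$, $v=k(y)$. The function $1/k=\max(1/h,1/t)$ is a nondecreasing 1-Lipschitz function of $1/h$. Hence the last term does not decrease when $1/k(y)-1/k(x)$ is replaced by $1/h(y)-1/h(x)$. Make this replacement, multiply by $\frac12h(x)h(y)\pi(x)P(x,y)$ and sum. By reversibility,
$$(1-B)\langle hk^{2\eta},Ph\rangle\le A\langle F,PF\rangle+B\langle k^{1+2\eta},h-Ph\rangle.$$
Using $Ph\ge h/z=(1-\varepsilon\omega)h$ and (5), we get
$$\Big(\frac{1-B}z-\lambda A\Big)\pi(F^2)\le\varepsilon A(\pi F)^2+B\varepsilon\omega\,\pi(hk^{1+2\eta}).$$
The coefficient on the left equals $B\varepsilon\omega$. Moreover,
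$$F^2-hk^{1+2\eta}=t^{2\eta}h(h-t)_+,\qquad F\le h^{1+\eta}=h^{1/\theta}.$$
This proves the lemma with the constant $A/(B\omega)$.

Finally, (6) gives $B\cosh a\ge\alpha^2\cosh\alpha a$. Therefore
$$A\le(1-\alpha^2)\cosh\alpha a\le\omega\cosh\alpha a\le\frac{\omega B}{\lambda\alpha^2}.\qquad\square$$

If $\theta\ge1/2$, the right side of Lemma 2.1 is controlled by $\|h\|_2$. Otherwise we halve the exponent repeatedly, in the manner of Aida and Stroock (1994).

**LEMMA 2.2.** *If $\theta<1/2$, every subsolution satisfies*
$$\|h\|_{1/\theta}\le\lambda^{-1/2}(2\theta^3)^{-\theta}\|h\|_2.$$

PROOF. Let $2\le s\le1/\theta$ and $x=s(1-\alpha^2)/2=s\theta(1-\theta/2)<1$. By Jensen's inequality, $u=h^{s/2}$ satisfies $u\le z^{s/2}Pu$. Multiplying by $u$ and applying (5) gives
$$(1-\lambda z^{s/2})\pi(u^2)\le\varepsilon z^{s/2}(\pi u)^2.$$
By (6), $1-\lambda z^{s/2}\ge1-\lambda^{1-x}\ge(1-x)\varepsilon$. Thus
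$$\|h\|_s\le z^{1/2}(1-x)^{-1/s}\|h\|_{s/2}.\tag{8}$$

Choose the integer $\ell\ge1$ with $2^\ell<1/\theta\le2^{\ell+1}$, and apply (8) with $s=2^{-j}/\theta$ for $0\le j<\ell$. For $j=0$, the factor $(1-x)^{-1/s}$ equals $(2/\theta)^\theta$. For $j\ge1$, it is at most $(1-2^{-j})^{-2^j\theta}\le4^\theta$. The last exponent reached is at most 2, so
$$\|h\|_{1/\theta}\le z^{\ell/2}\big(2\cdot4^{\ell-1}/\theta\big)^\theta\|h\|_2.$$
It remains to note that $4^\ell<\theta^{-2}$, and that $z^{\ell/2}\le\lambda^{-\theta\ell}$ with $\theta\ell<\ell2^{-\ell}\le1/2$. $\square$

**PROPOSITION 2.3.** *If $h$ is a subsolution, $g\ge0$ and $\pi g=1$, then*
$$\langle g,h\rangle\le\frac7{2\lambda\sqrt{1-\omega}}\,\|g\|_2^\theta\,\|h\|_2.$$

PROOF. By the Cauchy–Schwarz inequality and Lemma 2.1,
$$\langle g,h\rangle\le t+\|g\|_2\|(h-t)_+\|_2\le t+Yt^{-\eta},\qquad Y=\frac{\|g\|_2\,\pi(h^{1/\theta})}{\alpha\sqrt\lambda}.$$
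Choosing $t=(\eta Y)^\theta$ gives
$$\langle g,h\rangle\le\alpha^{-1}\theta^{-\theta}\lambda^{-\theta/2}\|g\|_2^\theta\|h\|_{1/\theta}.$$
We have $\alpha^{-1}\le(1-\omega)^{-1/2}$ and $\lambda^{-\theta/2}\le\lambda^{-1/2}$. If $\theta\ge1/2$, use $\theta^{-\theta}\le\sqrt2$ and $\|h\|_{1/\theta}\le\|h\|_2$. If $\theta<1/2$, use Lemma 2.2 and
$$\sup_{\theta>0}(2\theta^4)^{-\theta}=\exp(2^{7/4}/e)<7/2.\qquad\square$$

## 3. Chernoff-type bounds.

### 3.1. Discrete time.

This section proves Theorem 1.1. We keep the notation of Section 2 and put $g=q/\pi$. Call a function $W$ *admissible* if $0<W\le z$ and the matrix $T(x,y)=W(x)P(x,y)$ has spectral radius at most 1.

We use the maximal inequality of Starr (1966); see also Basu, Hermon and Peres (2017), who applied it to mixing times. It states that if a Markov kernel $Q$ is reversible with respect to a finite measure $m$, then
$$\Big\|\sup_{n\ge0}|Q^{2n}v|\Big\|_{l^2(m)}\le2\|v\|_{l^2(m)}.$$

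**LEMMA 3.1.** *Let $W$ be admissible and let $u$ be a subsolution. Then $u^*=\sup_{n\ge0}T^nu$ is a subsolution, and $\|u^*\|_2\le3z\|u\|_2$.*

PROOF. The operator $T$ is self-adjoint, hence a contraction, for the norm $\|v\|_W^2=\pi(v^2/W)$. Let $\beta\le1$ be its Perron–Frobenius eigenvalue and $v_0>0$ a corresponding eigenfunction. The kernel
$$Q(x,y)=\frac{T(x,y)v_0(y)}{\beta v_0(x)}$$
is Markov and reversible with respect to $\pi v_0^2/W$. For $v\ge0$, we have $T^{2n}v\le v_0Q^{2n}(v/v_0)$. Starr's inequality therefore gives $\|\sup_nT^{2n}v\|_W\le2\|v\|_W$.

Apply this to $Tu$ and $T^2u$. Since $\|\cdot\|_2^2\le z\|\cdot\|_W^2$,
$$\Big\|\sup_{n\ge1}T^nu\Big\|_2^2\le8z\|Tu\|_W^2=8z\,\pi\big(W(Pu)^2\big)\le8z^2\|u\|_2^2.$$
Hence $\|u^*\|_2^2\le(1+8z^2)\|u\|_2^2\le9z^2\|u\|_2^2$.

Finally, $u\le zPu\le zPu^*$, and $T^nu\le zPT^{n-1}u\le zPu^*$ for $n\ge1$. So $u^*$ is a subsolution. $\square$

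The constant function $\mathbf 1$ is a subsolution. Thus, for admissible $W$, the function $h=\sup_{n\ge0}T^n\mathbf1$ is a subsolution with $\|h\|_2\le3z\le3/\lambda$. The function $Pg$ is a probability density with $\|Pg\|_2\le N_q$. By the Markov property and Proposition 2.3,
$$E_q\prod_{i=1}^nW(X_i)=\langle g,PT^n\mathbf1\rangle\le\langle Pg,h\rangle\le\frac{11}{\lambda^2\sqrt{1-\omega}}N_q^\theta.\tag{9}$$

It remains to find a good admissible function. The next lemma follows León and Perron (2004), with the two-point law of Bennett (1962). Bennett's lemma [Dembo and Zeitouni (1998), Lemma 2.4.1] states that, for $f$ as in Theorem 1.1,
$$\pi(e^{tf})\le\mu e^t+(1-\mu)e^{-tb^2},\qquad t\ge0.\tag{10}$$
For $\omega<1-\mu$, put
$$\psi=z\Big(1+\frac{\varepsilon\mu\omega}{1-\mu-\omega}\Big),\qquad r=\frac{\log\psi}{1+b^2}.\tag{11}$$
Then
$$I(\omega)=\log z-(1-\xi)\log\psi=\log z-(1-\gamma)r.\tag{12}$$

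**LEMMA 3.2.** *Let $0<W\le z$ and $\varphi=\varepsilon W/(1-\lambda W)$.*

(i) *If $\pi\varphi\le1$, then $W$ is admissible.*

(ii) *If $f$ is as in Theorem 1.1, $\omega<1-\mu$ and $W=ze^{r(f-1)}$, then $\pi\varphi\le1$.*

PROOF. (i) The Cauchy–Schwarz inequality gives $(\pi v)^2\le\pi(v^2/\varphi)$ for every $v$. Since $\lambda+\varepsilon/\varphi=1/W$, (5) yields $\langle v,Pv\rangle\le\pi(v^2/W)$. For the Perron–Frobenius eigenfunction of $T$, the left side equals $\beta\,\pi(v^2/W)$. Hence $\beta\le1$.

(ii) The expansion $\varphi=\sum_{j\ge1}\varepsilon\lambda^{j-1}W^j$ is a positive combination of the functions $e^{jrf}$. By (10),
$$\pi\varphi\le\mu\varphi_++(1-\mu)\varphi_-,$$
where $\varphi_+$ and $\varphi_-$ are the values of $\varphi$ for $f=1$ and $f=-b^2$. The corresponding values of $W$ are $z$ and $z/\psi$, so
$$\varphi_+=\frac1{1-\omega},\qquad\varphi_-=\frac{1-\mu-\omega}{(1-\mu)(1-\omega)}.$$
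Their weighted sum is 1. $\square$

PROOF OF THEOREM 1.1. Take $W=ze^{r(f-1)}$. By (12), $S_n\ge n\gamma$ implies $\prod_{i=1}^nW(X_i)\ge e^{nI(\omega)}$. Markov's inequality and (9) give (3).

For (4), the inequality $\log(1+x)\le x$ gives $I(\omega)\ge\varepsilon I_0(\omega)$, where
$$I_0(\omega)=\xi\omega-\frac{(1-\xi)\mu\omega}{1-\mu-\omega}.$$
Let $d=\sqrt{b^2+\gamma}-b$ and $\omega_0=d/(b+d)$. Then $2bd\le\gamma<1$, and
$$1-\mu-\omega_0=\frac{b(1-bd)}{(b+d)(1+b^2)}>0,\qquad\frac{\mu\omega_0}{1-\mu-\omega_0}=\frac{bd}{1-bd}\le1.\tag{13}$$
As $1-\gamma\le(1-bd)^2$,
$$(1+b^2)I_0(\omega_0)=(b+d)d-\frac{(1-\gamma)bd}{1-bd}\ge(b+d)d-bd(1-bd)=(1+b^2)d^2.$$
Finally, $d=\gamma/(b+\sqrt{b^2+\gamma})$, $1-\omega_0=(1+\gamma/b^2)^{-1/2}$, $\theta(\omega_0)\le\theta_0$ and $N_q\ge1$. This gives (4). $\square$

**REMARK.** Inequality (9) also applies with the true largest eigenvalue $\beta_0(r)$ of $(P(x,y)e^{rf(y)})$. Let $f\ne0$ be as in Theorem 1.1 and take any $0<r<\log(1/\lambda)$. Then $1\le\beta_0(r)<e^r$, so we may choose $\omega=(1-e^{-r}\beta_0(r))/\varepsilon$. The function $ze^{r(f-1)}$ is admissible, and
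$$E_qe^{rS_n}\le\frac{11}{\lambda^2\sqrt{1-\omega}}N_q^{\theta(\omega)}\beta_0(r)^n,\qquad\theta(\omega)\le\omega\le r/\varepsilon.$$
This can replace Lemma 3.2 of Lezaud (1998) in front of any estimate of $\beta_0(r)$ in this range of $r$, including estimates that use the asymptotic variance.

### 3.2. Other norms of the initial density.

**THEOREM 3.3.** *Under the assumptions of Theorem 1.1, let $1<p\le\infty$ satisfy $\theta(\omega)<2/p'$. There is a constant $C$, depending only on $(\lambda,\omega,p)$, such that*
$$P_q[S_n\ge n\gamma]\le C\exp\big[\tfrac12\theta(\omega)D_p(q)-nI(\omega)\big].$$

PROOF. Let $h$ be as in (9), with $W=ze^{r(f-1)}$, and put $s=2/\theta=2+2\eta>p'$. On $\{h>2t\}$ we have $h(h-t)\ge2t^2$. Lemmas 2.1 and 2.2, with $\|h\|_2\le3z$, therefore give a constant $c=c(\lambda,\omega)$ such that $\pi(h>t)\le(c/t)^s$ for all $t>0$. Integrating this tail,
$$\pi\big(h^{p'}\mathbf1_{h>t}\big)\le\frac s{s-p'}\,t^{p'}(c/t)^s.$$
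By Hölder's inequality and $\|Pg\|_p\le\|g\|_p$,
$$\langle Pg,h\rangle\le t+\Big(\frac s{s-p'}\Big)^{1/p'}\|g\|_p\,t\,(c/t)^{s/p'}.$$
Choose $t=c\|g\|_p^{p'/s}=c\,e^{\theta D_p(q)/2}$ and conclude as for (3). $\square$

### 3.3. Maximum of the partial sums.

**THEOREM 3.4.** *Under the assumptions of Theorem 1.1, suppose also that $f\ge-1$. With $r$ given by (11),*
$$P_q\Big[\max_{k\le n}S_k\ge n\gamma\Big]\le\frac{7(e^{2r}-\lambda)}{\lambda\varepsilon(1-\omega)}N_q^{\theta(\omega)}e^{-nI(\omega)}.$$
*In particular, (4) holds for $\max_{k\le n}S_k$, with the constant $35\lambda^{-3}(1+\gamma/b^2)^{1/2}$ in front of $N_q^{\theta_0}$.*

PROOF. Take $W$ and $\varphi$ from Lemma 3.2(ii). Define $V_0=1$ and $V_{j+1}=\max(1,TV_j)$. This sequence increases, and is bounded by the Perron–Frobenius eigenfunction of $T$ normalized to have minimum 1. Its limit satisfies $V=\max(1,TV)$. Hence $V$ is a subsolution, and $\Gamma=\{V=1\}$ is nonempty.

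Put $\bar V=\pi V$. The function $V/W-PV$ vanishes outside $\Gamma$. On $\Gamma$, it is at most $1/W-1=\varepsilon(1-\varphi)/\varphi$. Using (5) and then $\pi\varphi\le1$, we obtain
$$\pi\Big(\mathbf1_\Gamma\frac{1-\varphi}\varphi\Big)\ge\frac1\varepsilon\Big\langle V,\frac VW-PV\Big\rangle\ge\pi\Big(\frac{V^2}\varphi\Big)-\bar V^2\ge\pi\Big(\frac{(V-\bar V\varphi)^2}\varphi\Big).$$
Some $x\in\Gamma$ thus satisfies $(1-\bar V\varphi(x))^2\le1$. Consequently,
$$\bar V\le2/\varphi(x)\le2(e^{2r}-\lambda)/\varepsilon.$$
Also, $V\le zPV$ and (5) give $(1-\omega)\|V\|_2^2\le\bar V^2$.

The process $Y_k=PV(X_k)\prod_{i=1}^kW(X_i)$ is a nonnegative supermartingale, with $E_qY_0=\langle Pg,V\rangle$. The function $\varphi$ is convex and strictly increasing in $\log W$, and equals 1 when $W=1$. So Jensen's inequality and $\pi\varphi\le1$ give $\log z-r=\pi(\log W)\le0$. If $S_k\ge n\gamma$ for some $k\le n$, it follows that
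$$Y_k\ge e^{rn\gamma}(ze^{-r})^n=e^{nI(\omega)}.$$
The maximal inequality for nonnegative supermartingales and Proposition 2.3 prove the first claim.

For $\omega=\omega_0$, (13) gives $e^r\le(1+\varepsilon)/\lambda$. Hence $(e^{2r}-\lambda)/\varepsilon\le5/\lambda^2$, which proves the second. $\square$

### 3.4. Continuous time.

**THEOREM 3.5.** *Let $(P_t,\pi)$ be an irreducible reversible continuous-time chain on a finite set, with spectral gap $\lambda_1$. Let $f$, $\gamma$ and $\omega$ be as in Theorem 1.1. For every $q$ and $t>0$,*
$$P_q\Big[\frac1t\int_0^tf(X_s)\,ds\ge\gamma\Big]\le\frac{11}{\sqrt{1-\omega}}N_q^{1-\sqrt{1-\omega}}e^{-t\lambda_1I_0(\omega)}.$$

PROOF. We discretize as in Lezaud (1998). Apply (3) to $P_{t/n}$, with $\lambda=e^{-\lambda_1t/n}$ and a deviation $\gamma'\in(0,\gamma)$. Use $I\ge\varepsilon I_0$ and $\theta\le1-\sqrt{1-\omega}$. As $n\to\infty$, we have $\lambda\to1$ and $n\varepsilon\to\lambda_1t$, and the Riemann sums converge almost surely to the integral. Apply Fatou's lemma and let $\gamma'\uparrow\gamma$. $\square$

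## 4. Extremal chains.

This section proves Theorem 1.2. Theorem 3.3 gives $\liminf-n^{-1}\log\Delta_n\ge J_p(\kappa)$, so only the opposite bound remains.

**CONSTRUCTION.** Fix $\kappa'>\kappa$. For large $n$, put
$$L=\Big\lfloor\frac{\kappa'n-\log n}a\Big\rfloor,\qquad\rho=\frac{e^a}{2\cosh a},\qquad Z=1+\frac1{n\rho}\sum_{j=1}^{L+n}e^{-2a(j-1)}=1+O(1/n).$$
Let $\nu_-=(1-\mu)Z$ and $\nu_+=1-\nu_-$, which are positive for large $n$. The state space is $\{+,-\}\cup\{1,\dots,L+n\}$, with the following transitions.

- From $x\in\{+,-\}$, the chain moves to 1 with probability $1/n$. It moves to $y\in\{+,-\}$ with probability $(1-1/n)(\lambda\mathbf1_{x=y}+\varepsilon\nu_y)$.
- From an integer $j$, it steps down with probability $\rho$ and up with probability $1-\rho$. A step down from 1 lands in $\{+,-\}$ with law $\nu$. A step up from $L+n$ is replaced by staying put.

This chain is irreducible. Since $(1-\rho)/\rho=e^{-2a}$, it is reversible with respect to
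$$\pi(\pm)=\frac{\nu_\pm}Z,\qquad\pi(j)=\frac{e^{-2a(j-1)}}{n\rho Z}.$$
In particular, $\pi(-)=1-\mu$, and $\pi(L)\ge e^{-2\kappa'n}$ for large $n$. Put $f(-)=-b^2$ and $f=1$ elsewhere. Then $\pi f=0$ and $\pi f^2=b^2$. If $b\le1$, also $\|f\|_\infty\le1$.

We check that $\beta_1(P)\le\lambda$. Let $P'$ be the restriction of $P$ to the integer states. As $\rho e^{-a}+(1-\rho)e^a=\lambda$, the positive function $v(j)=e^{aj}$ satisfies $P'v\le\lambda v$. Thus $P'$ has spectral radius at most $\lambda$, and $\langle u,Pu\rangle\le\lambda\|u\|_2^2$ whenever $u$ vanishes on $\{+,-\}$.

The function equal to $\nu_-$ at $+$, to $-\nu_+$ at $-$, and to 0 elsewhere is an eigenfunction with eigenvalue $(1-1/n)\lambda$. It is orthogonal to the preceding functions. The same quadratic inequality therefore holds on a hyperplane, and the min-max principle gives $\beta_1(P)\le\lambda$.

**LEMMA 4.1.** *For these chains started at $L$,*
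$$\liminf_{n\to\infty}n^{-1}\log P_L[S_n\ge n\gamma]\ge-J_2(\kappa').$$

PROOF. Consider an auxiliary process that starts at $L$ and performs the same biased walk on all positive integers. On stepping down from 1, it enters $\{+,-\}$ with law $\bar\nu=(\mu,1-\mu)$. It then moves forever with kernel $\lambda\mathbf1_{x=y}+\varepsilon\bar\nu_y$.

Each transition that this process can make in its first $n$ steps has, under $P$, at least $1-O(1/n)$ times its auxiliary probability. Up to a constant factor, it therefore suffices to bound the probability for the auxiliary process.

The event $S_n\ge n\gamma$ says that the state $-$ is visited at most $M=\lfloor n(1-\xi)\rfloor$ times by time $n$. The time of the $(M+1)$th visit is at least
$$U=\sum_{i=1}^L\tau_i+\sum_{j=1}^MR_j,$$
where the $\tau_i$ are the times needed to descend one level and the $R_j$ are the successive return times to $-$. These variables are independent, and it suffices to bound $\mathbb P[U>n]$ from below.

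For $z=(1-\varepsilon\omega)^{-1}$, the first-passage generating function $\mathbb Ez^{\tau_1}$ is the smaller root of $y=z(\rho+(1-\rho)y^2)$ [Feller (1968), Chapter XIV]. By (2), the roots are $e^{\theta a}$ and $e^{(2-\theta)a}$. For $R_1$, condition on the first step and sum a geometric series. For $\omega<1-\mu$, we get
$$\mathbb Ez^{\tau_1}=e^{\theta a},\qquad\mathbb Ez^{R_1}=z\Big(1-\varepsilon\mu+\varepsilon\mu\,\frac{\varepsilon(1-\mu)z}{1-(\lambda+\varepsilon\mu)z}\Big)=\psi.\tag{14}$$

Use the variable $w=\log z\in[0,w_\infty)$, where $w_\infty=-\log(\lambda+\varepsilon\mu)$. Then
$$n^{-1}\log\mathbb Ee^{wU}\longrightarrow\Lambda(w):=\kappa'\theta+(1-\xi)\log\psi,$$
and $w-\Lambda(w)=I-\kappa'\theta$ by (12). The function $\Lambda$ is smooth and convex, and tends to infinity at $w_\infty$.

If $\Lambda'(0)>1$, the law of large numbers gives $\mathbb P[U>n]\to1$. This suffices, since $J_2(\kappa')\ge0$.

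Otherwise, for $\zeta>0$, choose $w>0$ with $\Lambda'(w)=1+\zeta$. Under the law tilted by $e^{wU}$, the summands remain independent, and identically distributed within each of the two groups. Hence $U/n\to1+\zeta$ in probability under that law, and
$$\mathbb P[n<U<n(1+2\zeta)]\ge(1-o(1))\,e^{-wn(1+2\zeta)}\,\mathbb Ee^{wU}\ge e^{-n(J_2(\kappa')+2\zeta w_\infty)+o(n)}.$$
Let $\zeta\downarrow0$. $\square$

PROOF OF THEOREM 1.2. Put $\bar\theta=2/p'$ and start the chain from
$$q=(1-\sigma)\pi+\sigma\delta_L,\qquad\sigma=\frac1{p'}e^{-\bar\theta(\kappa'-\kappa)n}.$$
Then
$$\|q/\pi\|_p\le1+\sigma\,\pi(L)^{-1/p'}\le(1+1/p')e^{\bar\theta\kappa n},$$
so $D_p(q)\le2\kappa n+1$. By Lemma 4.1,
$$\limsup_{n\to\infty}-n^{-1}\log\Delta_n\le\inf_{\kappa'>\kappa}\big\{J_2(\kappa')+\bar\theta(\kappa'-\kappa)\big\}.\tag{15}$$

Regard $I$ and $\theta$ as functions of $w\in[0,w_\infty)$. By (12) and (14), $I$ is strictly concave and tends to $-\infty$ at $w_\infty$, while $\theta$ is convex with positive derivative. Thus $I-\kappa\theta$ has a unique maximizer.

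If $\theta\le\bar\theta$ at this maximizer, then $J_p(\kappa)=J_2(\kappa)$. Letting $\kappa'\downarrow\kappa$ in (15) gives the result.

Otherwise, let $\bar w$ be the point where $\theta=\bar\theta$. It lies to the left of the maximizer, so $\kappa'=I'(\bar w)/\theta'(\bar w)>\kappa$. For this $\kappa'$, the concave function $I-\kappa'\theta$ is maximal at $\bar w$. The right side of (15) is then at most $I(\bar w)-\kappa\bar\theta\le J_p(\kappa)$. $\square$

We can now justify Remark 1. Since $\mathbb ER_1=1/(1-\mu)$, the derivative of $I$ at $w=0$ is $\gamma>0$. Hence $I$ has a unique interior maximizer $\omega_*$, and $J_p(0)=I(\omega_*)$ exactly when $\theta(\omega_*)\le2/p'$.

As $\kappa\downarrow0$, the maximizer of $I-\kappa\theta$ tends to $\omega_*$, so
$$J_2(\kappa)=I(\omega_*)-\kappa\theta(\omega_*)+o(\kappa).$$
By Theorem 1.2, the constants in any bound $CN_q^{\theta'}e^{-nI'}$ satisfy $I'-\kappa\theta'\le J_2(\kappa)$ for all $\kappa\ge0$. This gives both assertions about $I'$ and $\theta'$.

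## 5. Consequences for simulation.

**RUNNING TIME.** Write $K=11\lambda^{-2}(1+\gamma/b^2)^{1/4}$. Since $(b+\sqrt{b^2+\gamma})^2\le4b^2+2\gamma$, inequality (4) gives $P_q[S_n\ge n\gamma]\le\delta<1$ as soon as
$$n\ge\Big(1+\frac\gamma{2b^2}\Big)\Big[\frac{\log N_q}{\varepsilon\gamma}+\frac{4b^2\log(K/\delta)}{\varepsilon\gamma^2}\Big].$$
For $\gamma\ll b^2$, inequality (1) asks for about $4b^2\log(N_q/\delta)/(\varepsilon\gamma^2)$ steps.

A term of order $\log N_q/(\varepsilon\gamma)$ is needed for exponential decay. Indeed, $d\theta/dw=1/(a\tanh a)$ at $w=0$. Thus $J_2(\kappa)>0$ exactly when $\kappa<\gamma a\tanh a$, and $a\tanh a\sim2\varepsilon$ as $\varepsilon\to0$.

**DISCARDING AN INITIAL SEGMENT.** Aldous (1987) and Lezaud (1998, Section 5) begin averaging only after $m$ steps. Theorem 1.1 extends to this procedure as follows.

**PROPOSITION 5.1.** *Under the assumptions of Theorem 1.1, for every integer $m\ge0$,*
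$$P_q\Big[\sum_{i=m+1}^{m+n}f(X_i)\ge n\gamma\Big]\le\frac{32}{\lambda^3\sqrt{1-\omega}}\Big(1+N_q^{\theta(\omega)}(1-\varepsilon\omega)^m\Big)e^{-nI(\omega)}.$$

PROOF. With $h$ as in (9) and $W=ze^{r(f-1)}$, the probability is at most $\langle Pg,P^mh\rangle e^{-nI(\omega)}$.

The constant weight 1 is admissible, so Lemma 3.1 gives $\|\sup_jP^jh\|_2\le9z^2$. Put $c=9z^2/\sqrt{1-\omega}$ and $\Gamma=\{\sup_jP^jh>c\}$. Then $\pi(\Gamma)<1-\omega$. By Lemma 3.2(i), a function $W'$ equal to $z$ on $\Gamma$ and to a sufficiently small positive constant elsewhere is admissible.

The functions $k_j=(P^jh-c)_+$ satisfy $k_0\le h$ and $k_j\le\mathbf1_\Gamma Pk_{j-1}$. Hence
$$z^mk_m\le(W'P)^mh\le h':=\sup_{j\ge0}(W'P)^jh.$$
By Lemma 3.1, $h'$ is a subsolution with $\|h'\|_2\le9z^2$. Thus $\langle Pg,P^mh\rangle\le c+z^{-m}\langle Pg,h'\rangle$, and Proposition 2.3 with $z\le1/\lambda$ completes the proof. $\square$

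For $\omega=\omega_0=\theta_0(2-\theta_0)$, the term containing $N_q$ is at most 1 as soon as
$$m\ge\frac{\log N_q}{(2-\theta_0)\,\varepsilon}.$$
For small $\varepsilon$ and $\gamma/b^2$, this is about half the length given by the spectral estimate of the $l^2$ distance to equilibrium. It holds whatever the smallest eigenvalue of $P$, and in particular for periodic chains.

## REFERENCES

AIDA, S. and STROOCK, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* **1** 75–86.

ALDOUS, D. (1987). On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Engrg. Inform. Sci.* **1** 33–46.

BASU, R., HERMON, J. and PERES, Y. (2017). Characterization of cutoff for reversible Markov chains. *Ann. Probab.* **45** 1448–1487.

BENNETT, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

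DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

DINWOODIE, I. (1995). A probability inequality for the occupation measure of a reversible Markov chain. *Ann. Appl. Probab.* **5** 37–43.

FAN, J., JIANG, B. and SUN, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* **22**(139) 1–35.

FELLER, W. (1968). *An Introduction to Probability Theory and Its Applications* **1**, 3rd ed. Wiley, New York.

GILLMAN, D. (1998). A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.* **27** 1203–1220.

GOUËZEL, S., MATHÉUS, F. and MAUCOURANT, F. (2015). Sharp lower bounds for the asymptotic entropy of symmetric random walks. *Groups Geom. Dyn.* **9** 711–735.

HUANG, D. and LI, X. (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

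JIANG, B., SUN, Q. and FAN, J. (2018). Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

LEÓN, C. A. and PERRON, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** 958–970.

LEZAUD, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8** 849–867.

PAULIN, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **20**(79) 1–32.

STARR, N. (1966). Operator limit theorems. *Trans. Amer. Math. Soc.* **121** 90–115.

STROOCK, D. (1984). *An Introduction to the Theory of Large Deviations*. Springer, New York.

VAROPOULOS, N. TH. (1985). Hardy–Littlewood theory for semigroups. *J. Funct. Anal.* **63** 240–260.

ZHU, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
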